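# How much can an auditor gain by choosing its queries?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit is manipulation-proof when all the models consistent with its answers have nearly the same demographic parity. Godinot et al. showed that choosing the queries is useless against a platform that can fit every labeling. We determine what this choice is worth against linear classifiers, for arbitrary features and populations and at every capacity.

If some adaptive audit with $s$ queries confines parity to an interval of length $D$, then $O(s/\epsilon)$ random queries confine it to length $2D+\epsilon$. The manipulability measured under random audits is therefore a lower bound for all audits, up to these losses. Both losses are optimal. No non-adaptive audit improves on the budget $s/\epsilon$. Any factor below $2$ can cost $2^{\Omega(s)}$ non-adaptive queries, and can force random sampling to query a constant fraction of the population. Versions of the bound hold for oblique trees, threshold networks and auditors that read real-valued scores.

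## I. Introduction

A regulator who certifies a model from a few queries needs the certificate to survive later changes to that model. Yan and Zhang [1] formalized this requirement as *manipulation-proofness*. They also proved that the optimal number of queries is hard to compute for general hypothesis classes. Random sampling requires no optimization, so it matters how far from optimal it can be.

*Threat model.* We use the game of [1], [2].

- *The auditor* knows the population, the sensitive attribute and the hypothesis class $\mathcal H$. It queries an unknown $h\in\mathcal H$ on a set $S$, possibly adaptively.
- *The platform* knows which measure is audited. After the audit, it may deploy any $h'\in\mathcal H$ that agrees with $h$ on $S$.

*Problem.* Godinot, Le Merrer, Trédan, Penzo and Taïani [2] proved that random sampling is optimal for the class of all labelings and for dictionaries with a large memory. They also gave a lower bound under benign overfitting. For practical classes, they measured how much room for manipulation a random audit leaves. Such measurements bound the optimum only from above: a better audit might leave no room at all. We ask how much of the optimality of random sampling remains when the capacity assumption is dropped.

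*Contributions.* We answer this question for linear classes in three steps.

1. We prove that $O(s/\epsilon)$ random queries match every adaptive $s$-query audit up to a factor $2$ and an additive $\epsilon$ (Theorem 1). This gives a lower bound on all audits of every linear class (Corollary 1). Neither the dimension nor the population size appears.
2. We extend the comparison to several non-linear classes, to platforms that see the audit set in advance, and to auditors that read scores or weights (Theorem 2).
3. We show that neither the factor $2$ nor the budget $s/\epsilon$ can be improved, even by the best non-adaptive audit (Theorems 3 and 4).

## II. Audits and their guarantees

### A. Notations

The finite input space $\mathcal X$ is partitioned into groups $\mathcal X_1$ and $\mathcal X_0$, with distributions $P_1$ and $P_0$. These are uniform in [2] and in our examples, and arbitrary in Section III. Labels are $\pm1$. With $w=P_1-P_0$, demographic parity is
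$$\mu(h)=P_1(h=1)-P_0(h=1)=\tfrac12\sum_{x}w(x)h(x).$$

The *version space* $\mathcal H(h,S)$ consists of the models in $\mathcal H$ that agree with $h$ on $S$. Let $I(h,S)$ be the smallest interval containing their parities. Its length $\Delta(h,S)\in[0,2]$ is the *$\mu$-diameter*.

### B. What does an audit guarantee?

An audit $\mathcal A$ with budget $s$ queries a set $\mathcal A(h)$ of at most $s$ points. It may be adaptive and randomized. It *guarantees* $D$ if, for every $h\in\mathcal H$, we have $\Delta(h,\mathcal A(h))\le D$ with probability at least $1/2$. We write $\mathrm{opt}(s)$ for the least $D$ that budget $s$ can guarantee.

A *non-adaptive* audit draws its whole query set before seeing any answer, from a distribution that may be tailored to $\mathcal H$. The *random audit* $T_m$ consists of $m$ independent draws from $\nu=(P_0+P_1)/2$. The sampler of [2], run with $m$ points per group, can be coupled to contain $T_m$. Our upper bounds therefore apply to it too.

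### C. Linear classes

Given features $\phi:\mathcal X\to\mathbb R^d\setminus\{0\}$, call $\theta\in\mathbb R^d$ *generic* if no score $\langle\theta,\phi(x)\rangle$ vanishes. The *linear class* of $\phi$ is
$$\mathcal H_\phi=\{x\mapsto \operatorname{sign}\langle\theta,\phi(x)\rangle:\ \theta\text{ generic}\}.$$

This covers logistic regression, perceptrons, kernel machines and networks whose last layer is retrained. It also covers boosted trees of fixed depth with unlimited rounds, where $\phi$ lists the indicators of all possible leaves. Capacities range from that of a single threshold to that of all labelings.

**Table I.** Budget needed to guarantee $\alpha\cdot\mathrm{opt}(s)+\epsilon$, in the worst case over linear classes. Constants may depend on $\alpha$.

| Target | Random audit | Best non-adaptive audit |
|---|---|---|
| $\alpha\ge2$, $\epsilon$ small, $s\ge C\log(1/\epsilon)$ | $\Theta(s/\epsilon)$ | $\Theta(s/\epsilon)$ |
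| $1\le\alpha<2$, $\epsilon$ a small constant | $\Omega(\lvert\mathcal X\rvert)$, even for $s=1$ | $2^{\Theta(s)}$ |

## III. Random audits compete at every capacity

When $d$ is large, a small sample says little about the model, so we cannot argue that the random audit learns it. We show instead that an adaptive audit succeeds only if parity is almost determined on low-dimensional subspaces. A random sample controls all of these subspaces at once.

### A. Reflecting a model outside a subspace

For a subspace $W\subseteq\mathbb R^d$, let
$$\mathcal X_W=\{x:\phi(x)\in W\},\qquad \mu_W(h)=\tfrac12\sum_{x\in\mathcal X_W}w(x)h(x).$$
Since $|w|=2\nu$,
$$|\mu_W(h)-\mu_W(h')|\le2\,\nu\{x\in\mathcal X_W:h(x)\ne h'(x)\}.\tag{1}$$

**Definition 1** (Reflective class). A class $\mathcal H$ is *reflective* for $\phi$ if, for every $h\in\mathcal H$ and every subspace $W$, there are $h^+,h^-\in\mathcal H$ that equal $h$ on $\mathcal X_W$ and satisfy $h^+=-h^-$ elsewhere.

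**Lemma 1** (Examples). *The following classes are reflective for $\phi$:*

*(a) the linear class $\mathcal H_\phi$;*

*(b) the models $g(h_1,\dots,h_k)$ with $h_j\in\mathcal H_\phi$ and $g\in\mathcal G$, for any family $\mathcal G$ of non-constant Boolean functions;*

*(c) the models $\operatorname{sign}(F+\langle\theta,\phi\rangle)$ with $F\in\mathcal F$, $\theta\in\mathbb R^d$ and no zero score, for any family $\mathcal F$ of real functions.*

The proof, in Appendix A, pushes the weights far along a direction orthogonal to $W$. Case (b) includes oblique trees, their ensembles and threshold networks. Case (c) includes networks with a linear skip connection from input to output.

**Lemma 2** (Midpoint). *If $\mathcal H$ is reflective and $\phi(S)\subseteq W$, then $\mu_W(h)\in I(h,S)$.*

*Proof.* Both $h^+$ and $h^-$ lie in $\mathcal H(h,S)$. Their contributions outside $\mathcal X_W$ cancel, so $\mu_W(h)=(\mu(h^+)+\mu(h^-))/2$. ∎

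The lemma holds for *every* subspace containing the queries. Two models audited on different sets can thus be compared on one common subspace.

### B. A lower bound for every audit of a linear class

**Theorem 1** (Aiming gains at most a factor two). *Let $\mathcal H$ be a linear class and $s,m\ge1$. For every $h^*\in\mathcal H$ and $\epsilon>0$,*
$$\mathbb P\big(\Delta(h^*,T_m)>2\,\mathrm{opt}(s)+\epsilon\big)\le\exp(8s-\epsilon m/8).$$

*Proof sketch.* Once its random seed is fixed, an optimal audit has at most $2^s$ outcomes. Consider two outcomes whose parity intervals are more than $\epsilon$ apart, and let $W$ be the span of both query sets. The number $\mu_W(h^*)$ is far from one of the two intervals. By Lemma 2, every model with that outcome disagrees with $h^*$ on a sizeable part of $\mathcal X_W$. These models are described by a convex cone in dimension at most $2s$, so a small sample eliminates all of them. A union bound over pairs of outcomes concludes. The full proof is in Appendix B. ∎

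**Corollary 1** (Manipulability is a lower bound). *For every linear class, every $h^*\in\mathcal H$ and all $s,m\ge1$,*
$$\mathrm{opt}(s)\ \ge\ \tfrac12\,\mathbb E\,\Delta(h^*,T_m)-\frac{36s}{m}.$$

*Proof.* Integrating $\min\{1,e^{8s-\epsilon m/8}\}$ over $\epsilon>0$ gives $\mathbb E\Delta\le2\,\mathrm{opt}(s)+(64s+8)/m$. ∎

Up to the choice of sampler, this expectation is the manipulability studied in [2]. **If a single linear model remains manipulable under a large random audit, no audit with a much smaller budget can protect against its class.**

### C. Beyond linear models and binary answers

Theorem 1 fixes $h^*$ before the sample is drawn. One logarithmic factor buys a guarantee for all models simultaneously, and the argument then needs only reflectivity.

**Theorem 2** (One sample for all models). *Let $\mathcal H$ be reflective for $\phi$, and $s\ge1$. Suppose that $\mathcal H$ has VC dimension at most $v$ on $\mathcal X_W$ whenever $\dim W\le2s$. Suppose also that each $h\in\mathcal H$ has a set $S_h$ with $|S_h|\le s$ and $\Delta(h,S_h)\le D$. If $\epsilon,\delta\in(0,1)$ and*
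$$m\ge \frac C\epsilon\Big((s+v)\log\frac2\epsilon+\log\frac2\delta\Big),$$
*where $C$ is an absolute constant, then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $\Delta(h,T_m)\le2D+\epsilon$.*

*For $\mathcal H_\phi$, the sets $S_h$ may be replaced by any $s$ exact linear measurements of $\theta$ whose values confine $\mu$ to an interval of length $D$. The measurements may depend on $\theta$.*

*Proof sketch.* Lemma 2 reduces the comparison of two models to their disagreement on some $\mathcal X_W$ with $\dim W\le 2s$. These disagreement sets have VC dimension $O(s+v)$, even as $W$ varies, so the sample hits all the heavy ones. See Appendix C. ∎

The sets $S_h$ always exist for $D=\mathrm{opt}(s)$. In case (a) of Lemma 1, $v\le2s$. In case (b), Sauer's lemma allows at most $|\mathcal G|(eN/2s)^{2sk}$ labelings of $N\ge2s$ points of $\mathcal X_W$, so $v=O(sk\log(2k)+\log|\mathcal G|)$. For a fully connected network with a skip connection, $v$ is at most the VC dimension of the same architecture on $2s$ inputs. None of these bounds involves $d$.

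Scores and individual weights are linear measurements of $\theta$. **For a linear model, $O(\frac s\epsilon\log\frac2\epsilon)$ random labels therefore match access to $s$ exact scores or weights, up to a factor two and an additive $\epsilon$.**

## IV. The limits of non-adaptive audits

All our examples have the form $\mathcal X=Y\times\{+,-\}$ with $\mathcal X_1=Y\times\{+\}$. We call $y\in Y$ a *pair*. A model *splits* $y$ if it labels its two points differently, and the *direction* of the split is the label of $(y,+)$. Thus $\mu$ is the sum of the directions of the split pairs, divided by $|Y|$.

A *probe* is a pair whose two points share their features, so it is never split. We specify a linear class by listing its scores as linear forms in the parameters.

### A. An illustrative example with one probe

Take parameters $(t,u_1,\dots,u_L)$, one probe with score $t$, and $L$ pairs with scores $u_i\pm t$. Every split has direction $\operatorname{sign}t$. Querying the probe reveals which group is favored, so $\mathrm{opt}(1)<1$.

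Let $h^*$ label every point positively. With probability at least $1-m/(L+1)$, the sample $T_m$ misses the probe. The platform can then set $u_i=2$ on the sampled pairs, set $u_i=0$ on the others, and choose $t=\pm1$ freely. Hence
$$\Delta(h^*,T_m)\ge\frac{2(L-m)}{L+1}.$$
To reach any factor below $2$, the random audit needs $\Omega(|\mathcal X|)$ queries.

### B. Below the factor two

In this example, a well-designed non-adaptive audit would simply include the probe. The next theorem shows that no design works in general.

**Theorem 3** (The factor two is a threshold). *Let $\gamma\in(0,1)$ be rational, $\eta\in(0,1/2)$ and $q\ge1$ an integer. There is a linear class with the following properties.*

1. *A deterministic adaptive audit with $2\log_2q+O(\log(1/\eta))$ queries leaves $\Delta\le\gamma$ on every model.*
2. *For every non-adaptive audit with budget $q$, there is a model on which it leaves $\Delta\ge(2-\eta)\gamma$ with probability at least $1-\eta$. On that model, the adaptive audit leaves $\Delta\le\eta\gamma$.*

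*Proof sketch.* The favored group is now determined by the sign of $t_1+t_2+t_3$, while each probe involves only two coordinates. Binary search either finds this sign or shows that the sum is too small to matter. A fixed query set usually leaves both signs possible. See Appendix D. ∎

An exponential budget also suffices, since one can query all the nodes of an adaptive audit's decision tree. The last claim of the theorem shows that the benchmark in Theorem 1 must be a guarantee over the whole class. No model-by-model comparison holds.

### C. Below the budget $s/\epsilon$

**Theorem 4** (The budget is optimal). *There are constants $c,C>0$ such that the following holds. For every integer $\Lambda\ge1$, every $0<\epsilon\le1/(4\Lambda)$ and every $s\ge C(\Lambda+\log(1/\epsilon))$, some linear class has these two properties.*

1. *A deterministic adaptive audit with budget $s$ leaves $\Delta\le\epsilon$ on every model.*
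2. *For every non-adaptive audit with budget at most $cs/(\Lambda^2\epsilon)$, there is a model on which it leaves $\Delta\ge\Lambda\epsilon$ with probability at least $3/4$.*

*Proof sketch.* The population has about $1/(\Lambda\epsilon)$ blocks, and each model can be substantially unfair on at most one of them. The adaptive audit locates this block and spends its budget there. A non-adaptive audit has to cover every block. See Appendix E. ∎

With $\Lambda=4$ we have $2\,\mathrm{opt}(s)+\epsilon<\Lambda\epsilon$, so this matches Theorem 1 up to a constant. **In the worst case over linear classes, random sampling is as competitive as the best non-adaptive audit.**

### D. Some structure is necessary

Let $Y=\{1,\dots,L\}$, and let $a$ be the model with $a(y,\pm)=\pm1$. Let $\mathcal H$ consist of $a$, $-a$ and all the labelings that split no pair. Querying both points of one pair determines $\mu$, so $\mathrm{opt}(2)=0$. However, $\Delta(a,T_m)\ge1$ unless $T_m$ contains a whole pair, which has probability at most $m^2/(4L)$.

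This class is a union of two linear classes. It is also the class of decision stumps whose binary features are the members of $\mathcal H$. Theorem 1 therefore extends to neither of these families.

## V. Related work

*a) Manipulation-proof auditing.* The closest works are [1] and [2]. Yan and Zhang characterize the optimal deterministic budget by a recursion and bound the budget of random sampling by $O(\epsilon^{-2}\log|\mathcal H|)$. Godinot et al. obtain exact optimality of random sampling at very high capacity. Verma, Manisha and Gujar [3] quantify the unavoidable manipulation when the platform may deploy any labeling. Ajarra and Basu give bounds in terms of combinatorial dimensions for auditing under model updates [4] and with cross-group comparison queries [5]. To our knowledge, no earlier result compares random sampling with the optimal audit on every linear class, independently of its dimension.

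*b) Other powers for the auditor.* Recent frameworks give the auditor private prior knowledge [6], oblivious queries [7], or access to scores and logits [8]. Theorem 2 limits what scores can contribute to manipulation-proofness for linear models.

*c) Learning theory and geometry.* Pushing a weight vector along a direction that vanishes on given points is a standard operation, known as composition in oriented matroids [9]. Appendix B uses the block argument of Bousquet, Hanneke, Moran and Zhivotovskiy [10] for stable compression. Related bounds appear in scenario optimization [11]. Appendix C uses the $\epsilon$-net theorem [12], [13]. Our examples build on the familiar advantage of binary search in active learning [14]. An exponential adaptivity gap for a different task, testing monotonicity of halfspaces, is proved in [15].

## VI. Conclusion and discussions

For linear classes, random audits are competitive without any assumption on capacity. An auditor who accepts twice the optimal diameter, plus $\epsilon$, pays a factor $O(1/\epsilon)$ in queries and need not optimize the audit set. An auditor who wants a better factor may have to be adaptive or pay exponentially. Experiments with random audits, such as those of [2], can thus be read as lower bounds on all audits of a linear class.

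We have not determined whether the logarithm in Theorem 2, or its dependence on the number of units $k$, is necessary. We also leave open the case of ReLU networks without a skip connection.

## Appendix A. Proof of Lemma 1

For each $x\notin\mathcal X_W$, the vectors of $W^\perp$ orthogonal to $\phi(x)$ form a proper subspace of $W^\perp$. Choose $u\in W^\perp$ outside these finitely many subspaces. For $x\notin\mathcal X_W$, put $\tau(x)=\operatorname{sign}\langle u,\phi(x)\rangle$.

For (c), replace $\theta$ by $\theta\pm\lambda u$ with $\lambda$ large. Scores on $\mathcal X_W$ are unchanged, and the other labels become $\pm\tau(x)$. Case (a) is the special case $\mathcal F=\{0\}$.

For (b), take $b\in\{\pm1\}^k$ and replace the weights $\theta_j$ of $h_j$ by $\theta_j+\lambda b_ju$. The model is unchanged on $\mathcal X_W$ and equals $g(\tau(x)b)$ elsewhere. If $g(b)\ne g(-b)$ for some $b$, the choices $b$ and $-b$ give $h^+$ and $h^-$. Otherwise $g$ is even, and we use any $b,b'$ with $g(b)=1$ and $g(b')=-1$. ∎

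## Appendix B. Proof of Theorem 1

Write $D=\mathrm{opt}(s)$ and $T=T_m$.

**Step 1: Eliminate one version space.** Let $V=\mathcal H(h,S)$, and let $W\supseteq\phi(S)$ be a subspace of dimension at most $2s$. Suppose that every model in $V$ disagrees with $h^*$ on a subset of $\mathcal X_W$ of $\nu$-mass greater than $\eta>0$. In particular, $\eta<1$. We claim that
$$\mathbb P\big(V\cap\mathcal H(h^*,T)\neq\emptyset\big)\le(16e^2)^s\,e^{-\eta m/2}.\tag{2}$$

For a subsample $U$ of $T$, consider the following system in $\theta\in W$:
$$h(x)\langle\theta,\phi(x)\rangle\ge1\quad(x\in S),\qquad h^*(x)\langle\theta,\phi(x)\rangle\ge1\quad(x\in U\cap\mathcal X_W).$$
When it is feasible, let $\theta_U$ be its unique solution of minimum norm, and put
$$R_U=\{x\in\mathcal X_W:h^*(x)\langle\theta_U,\phi(x)\rangle<1\}.$$
A small generic perturbation of $\theta_U$ in $\mathbb R^d$ defines a model of $V$ that agrees with $h^*$ on $\mathcal X_W\setminus R_U$. Hence $\nu(R_U)>\eta$.

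Partition the $m$ draws into $4s$ fixed blocks, each of size at least $\lfloor m/4s\rfloor$. Suppose that some model of $V$ agrees with $h^*$ on $T$. Projecting its weights onto $W$ and rescaling shows that the system for $T$ is feasible.

By the Karush–Kuhn–Tucker conditions, $\theta_T$ is a non-negative combination of the normals of its tight constraints. By Carathéodory's theorem for cones, at most $2s$ of these normals suffice. Choose $2s$ blocks whose union $U$ contains all the draws among these constraints. Then $\theta_T$ also satisfies the optimality conditions for $U$, so $\theta_U=\theta_T$. It follows that no draw from the other blocks lies in $R_U$.

For a fixed choice of blocks, the other draws are independent of $U$, and there are at least $2s\lfloor m/4s\rfloor\ge m/2-2s$ of them. Given a feasible $U$, they all miss $R_U$ with probability at most $e^{2s-\eta m/2}$. There are $\binom{4s}{2s}\le16^s$ choices, which proves (2).

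**Step 2: Compare two outcomes.** Take an audit with budget $s$ that guarantees $D$, and fix two values $\omega,\omega'$ of its random seed. Each gives a decision tree with at most $2^s$ leaves. The models reaching a given leaf form a version space. Call the leaf *good* if this space is non-empty and its parity interval has length at most $D$.

Consider one good leaf from each tree, with query sets $S,S'$, version spaces $V,V'$ and intervals $I,I'$. Call these leaves *distant* if $\operatorname{dist}(I,I')>\epsilon$. In that case, let $W=\operatorname{span}\phi(S\cup S')$. The number $\mu_W(h^*)$ is more than $\epsilon/2$ away from one of the two intervals, say $I$. This choice does not depend on $T$.

By Lemma 2, every $h\in V$ has $\mu_W(h)\in I$. By (1), it disagrees with $h^*$ on a subset of $\mathcal X_W$ of mass greater than $\epsilon/4$. Step 1 therefore applies to $V$ with $\eta=\epsilon/4$.

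Let $E(\omega,\omega')$ be the event that some two distant leaves both meet $\mathcal H(h^*,T)$. A union bound over at most $4^s$ pairs of leaves gives
$$\mathbb P_T\big(E(\omega,\omega')\big)\le(64e^2)^s\,e^{-\epsilon m/8}.\tag{3}$$

**Step 3: Average over the seeds.** Fix $T$ with $\Delta(h^*,T)>2D+\epsilon$. Choose $h,h'\in\mathcal H(h^*,T)$ whose parities differ by more than $2D+\epsilon$. For independent seeds, with probability at least $1/4$, the model $h$ reaches a good leaf under $\omega$ and $h'$ reaches a good leaf under $\omega'$. These leaves are distant, so $E(\omega,\omega')$ occurs. Averaging (3) over the seeds yields
$$\mathbb P\big(\Delta(h^*,T)>2D+\epsilon\big)\le4\,(64e^2)^s\,e^{-\epsilon m/8}\le e^{8s-\epsilon m/8}.\qquad∎$$

## Appendix C. Proof of Theorem 2

**Step 1: Bound the complexity of the disagreements.** Let $\mathcal Z$ be the family of sets $\{x\in\mathcal X_W:h(x)\ne h'(x)\}$, where $h,h'\in\mathcal H$ and $\dim W\le2s$. Put $r=\max(2s,v)$, and suppose that $\mathcal Z$ shatters a set $Q$ of $N\ge r$ points.

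Some member of $\mathcal Z$ contains $Q$, so $Q\subseteq\mathcal X_{W_0}$ for one subspace $W_0$ of dimension at most $2s$. By Sauer's lemma, $\mathcal H$ induces at most $(eN/r)^r$ labelings of $Q$.

Each set $Q\cap\mathcal X_W$ is determined by the span of its features, hence by at most $2s$ points of $Q$. There are thus at most $(eN/r)^r$ such sets. We obtain $2^N\le(eN/r)^{3r}$, which forces $N<17r$.

**Step 2: Hit the heavy disagreements.** The $\epsilon$-net theorem [12], [13] states that, for a family of VC dimension at most $d_0$, a sample of $O(\eta^{-1}(d_0\log(2/\eta)+\log(2/\delta)))$ independent draws meets every member of mass greater than $\eta$, with probability at least $1-\delta$. Apply it to $\mathcal Z$ with $\eta=\epsilon/2$, and assume that this event holds.

**Step 3: Conclusion.** Let $h,h'\in\mathcal H$ agree on $T_m$, and put $W=\operatorname{span}\phi(S_h\cup S_{h'})$. Lemma 2 gives
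$$|\mu(h)-\mu_W(h)|\le D,\qquad|\mu(h')-\mu_W(h')|\le D.\tag{4}$$
Their disagreement set in $\mathcal X_W$ misses $T_m$, so its mass is at most $\epsilon/2$. By (1) and (4), $|\mu(h)-\mu(h')|\le2D+\epsilon$.

For linear measurements, let $W$ be the span of the measurement vectors of both models. The weights $\theta\pm\lambda u$ of Appendix A have the same measurements as $\theta$, and their parities average to $\mu_W(h)$. Hence (4) still holds, and the rest of the proof is unchanged. ∎

## Appendix D. Proof of Theorem 3

**Step 1: The class.** Write $[n]=\{1,\dots,n\}$, and set
$$M=\lceil2/\eta\rceil,\qquad r=\frac{\eta}{8q},\qquad K=\lceil4M/r\rceil,\qquad N=4K.$$
The parameters are $t\in\mathbb R^3$ and $u\in\mathbb R^L$. Let $\sigma(t)=t_1+t_2+t_3$. There are two kinds of pairs.

- For each $i\in[L]$, *cluster* $i$ has one pair for each $z\in[M]^3$, with scores $u_i+\langle t,z\rangle\pm K\sigma(t)$.
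- For all $a\ne b$ in $[3]$ and all integers $|j|\le N$, there is a probe with score $t_a-(j/N)t_b$.

Choose $L\ge2q/\eta$ to be a large multiple of the numerator of $\gamma$. Repeat probes until the clusters make up exactly a fraction $\gamma$ of $Y$.

A pair $(i,z)$ is split exactly when $|u_i+\langle t,z\rangle|<K|\sigma(t)|$. Its direction is then $\operatorname{sign}\sigma(t)$.

**Step 2: The adaptive audit.** Nine queries give the signs of all the forms $t_a$ and $t_a\pm t_b$. They identify the coordinate $t_b$ of largest absolute value, and its sign. For each $a\neq b$, binary search places $t_a/t_b\in(-1,1)$ between consecutive multiples of $1/N$. The total number of queries is at most
$$9+2\lceil\log_2(2N)\rceil=2\log_2q+O(\log(1/\eta)).$$
All consistent parameters now have $\sigma(t)/t_b$ in a known interval $J$ of length $2/N$.

If $0\notin J$, the direction of all splits is known, so $\Delta\le\gamma$.

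If $0\in J$, then $K|\sigma(t)|\le|t_b|/2$. Increasing $z_b$ by one shifts $u_i+\langle t,z\rangle$ by $t_b$. So, for fixed $i$ and fixed other coordinates of $z$, at most one of the $M$ values of $z_b$ gives a split. Every consistent model then has $|\mu|\le\gamma/M$, and $\Delta\le\eta\gamma$.

**Step 3: Models that the probes fail to locate.** Draw $\xi$ uniformly from $[0,1/2]$. Put $t=(1,\xi,-1-\xi)$ and $t^\pm=t\pm(r,0,0)$. Let $h_\xi$ have parameter $t$, with all $u_i$ so large that every cluster is labeled positively. Since $\sigma(t)=0$, the adaptive audit leaves $\Delta\le\eta\gamma$ on $h_\xi$.

A probe with coefficient vector $p$ has score $A+B\xi$ at $t$, where $A=p_1-p_3$ and $B=p_2-p_3$. One coordinate of $p$ is $1$ and another is $0$. Hence one of $|A|$, $|B|$, $|A-B|$ equals $1$, and $\max(|A|,|B|)\ge1/2$.

If $|B|\ge1/2$, then $\mathbb P(|A+B\xi|\le r)\le8r$. Otherwise $|A+B\xi|>1/4>r$ for all $\xi$. In both cases, only finitely many values of $\xi$ make the probe vanish at $t$, $t^+$ or $t^-$. We discard these values.

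Fix a query set $S$ of size at most $q$. Passing from $t$ to $t^\pm$ changes each probe score by at most $r$. With probability at least $1-8rq=1-\eta$, every queried probe therefore has the same label under $t$, $t^+$ and $t^-$.

**Step 4: The manipulation.** On this event, use the parameter $t^\pm$. Take $u_i$ large on the clusters that meet $S$, and $u_i=0$ on the others. Both resulting models agree with $h_\xi$ on $S$.

Since $|\langle t^\pm,z\rangle|<4M\le Kr$ and $\sigma(t^\pm)=\pm r$, every pair in an unqueried cluster is split in direction $\pm$. Therefore
$$\Delta(h_\xi,S)\ge2\gamma(1-q/L)\ge(2-\eta)\gamma.$$
For a randomized non-adaptive audit, $S$ is independent of $\xi$. Averaging gives one value of $\xi$ for which this bound holds with probability at least $1-\eta$ over $S$. ∎

## Appendix E. Proof of Theorem 4

**Step 1: The class.** Set
$$B=\Big\lfloor\frac1{4\Lambda\epsilon}\Big\rfloor,\qquad G=24\Lambda,\qquad M=BG,\qquad k=\Big\lfloor\frac{s}{4(G+1)}\Big\rfloor.$$
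Then $B\ge1/(8\Lambda\epsilon)$. For $C$ large enough, we also have $k\ge s/(200\Lambda)$ and $1+\lceil\log_2(B+2)\rceil\le s/2$.

The parameters are $t\in\mathbb R^2$ and $u\in\mathbb R^{B\times k}$. *Block* $j\in[B]$ has $k$ clusters. Its cluster $i$ has one pair for each $z\in[M]$, with scores
$$u_{ji}+z\,(t_1-jt_2)\pm t_2/4.$$
There are also $B+2$ probes, with scores $t_2$ and $t_1-(j+\frac12)t_2$ for $0\le j\le B$. Thus $BkM\le|Y|\le2BkM$.

**Step 2: The adaptive audit.** Call block $j$ *active* if $|t_1/t_2-j|<1/2$. At most one block is active. Querying $t_2$ and running a binary search on the other probes finds it, or shows that there is none, within $s/2$ queries.

In an inactive block, $|t_1-jt_2|\ge|t_2|/2$, so each cluster has at most one split pair. The direction $\operatorname{sign}t_2$ is known. The total contribution of the inactive blocks to $\mu$ thus lies in a known interval of length $Bk/|Y|\le1/(BG)$.

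The active block has $2k$ rows, one for each cluster and group. Along a row, the label changes at most once as $z$ increases. Query each row at $z=1$ and at the multiples of $M/G$. This takes at most $2k(G+1)\le s/2$ queries and leaves at most $M/G$ undetermined labels per row. Hence
$$\Delta\le\frac1{BG}+\frac{2kM/G}{|Y|}\le\frac3{BG}\le\epsilon.$$

**Step 3: Non-adaptive audits.** Suppose that the budget is at most $kB/8$. Some block $j$ receives at most $k/8$ queries in expectation. By Markov's inequality, with probability at least $3/4$, at least $k/2$ of its clusters receive no query.

Let $h^*$ have $t=(j,1)$ and all entries of $u$ large, so that $\mu(h^*)=0$. Set $u_{ji}=0$ on the unqueried clusters of block $j$. This splits all their pairs positively and changes no other label. Therefore
$$\Delta\ge\frac{kM/2}{|Y|}\ge\frac1{4B}\ge\Lambda\epsilon.$$
Finally, $kB/8\ge s/(12800\,\Lambda^2\epsilon)$, which proves the theorem with $c=1/12800$. ∎
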